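# Sharp compression tolerances for low-rank exponential methods in the optimal control of Lindblad equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank exponential midpoint schemes of Chen and Borzì approximate the state and the adjoint of a Lindblad control problem to second order when each compression has tolerance $O(\tau^3)$, where $\tau$ is the step size. This work determines how far that condition can be relaxed for the two quantities used in optimization: the objective and the switching function. Let $a$ and $b$ be the total weights discarded in the forward and backward sweeps, and let the control be of class $C^2$. A correction with the same ranks is constructed. It gives an observable objective with error $O(ab+\tau^2)$. It gives the switching function with error $O(b\sqrt a+a\sqrt b+\tau^2)$ for positive semidefinite observables, and $O(b\sqrt a+a+\tau^2)$ in general. The constants do not depend on the dimension $m$, the ranks, or singular value gaps. All three truncation errors are optimal up to absolute constants among deterministic algorithms using at most $(m-1)/6$ matrix–vector products. The examples have two jump operators, a generator of norm $O(\log m)$, and sweeps of rank at most two. For deterministic algorithms of polynomial cost, the sharp common tolerance for a second-order switching function is therefore $\tau^{7/3}$ for semidefinite observables and $\tau^3$ for general ones.

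## 1. Introduction

Markovian open quantum systems are modelled by the Lindblad equation, whose unknown is an $m\times m$ density matrix. Optimal control algorithms, such as the sequential quadratic Hamiltonian (SQH) method (Breitenbach and Borzì, 2020), alternate a forward solve for the state $\rho$ with a backward solve for the adjoint $q$. Since $m$ grows exponentially with the number of subsystems, it is natural to store both matrices in low-rank form.

Several low-rank integrators are available for the forward equation (Le Bris and Rouchon, 2013; Appelö and Cheng, 2024; Chen et al., 2024; Hu et al., 2026). When they compress the solution in every step, the tolerance is usually matched to the local time discretization error. Chen and Borzì (2026) combined the SQH method with low-rank exponential midpoint (LREM) schemes for both equations. Their error bounds are linear in the accumulated tolerances, and second order follows for tolerances $O(\tau^3)$.

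Low-rank gradients have also been studied by other means. Goutte and Savona (2026) derive the adjoint of a fixed-rank Lindblad model and assess its accuracy numerically. Einkemmer and Mangott (2026) reduce the memory needed by low-rank adjoint methods. Carrel and Vanzan (2026) prove gradient estimates for matrix differential equations. Their estimate for separately projected state and adjoint is linear in the two defects, and their estimate for an adjoint in the tangent space of the state involves the curvature of the fixed-rank manifold. We know of no superlinear estimate for low-rank Lindblad gradients, and of no lower bound in terms of the discarded weights.

The SQH iteration does not need $\rho$ and $q$ separately. Its acceptance test uses the objective, and its update uses the switching function, which depends only on the product $q\rho$. In the present work, it is shown that this product can be computed more accurately than its factors, and the possible gain is determined. Let $a,b\le1$ be the weights discarded by the two sweeps. Up to absolute constants, the truncation errors for a normalized terminal observable $Q$ are as follows.

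| Quantity | Uncorrected | Corrected, and best possible | Sharp common tolerance for order two |
|---|---|---|---|
| Objective | $a$ | $ab$ | $\tau^2$ |
| Switching function, $Q\succeq0$ | $a+b$ | $b\sqrt a+a\sqrt b$ | $\tau^{7/3}$ |
| Switching function, $Q$ Hermitian | $a+b$ | $b\sqrt a+a$ | $\tau^3$ |

Optimality is meant in the worst case over problems, among deterministic algorithms that access the jump operators through matrix–vector products. Theorems 5.3 and 6.1 specify the permitted cost. The last column assumes a $C^2$ control, and matrix exponentials are taken to be exact throughout.

Some of the ingredients are known. Weighting primal residuals with an approximate adjoint is the classical way to improve a functional (Pierce and Giles, 2000; Becker and Rannacher, 2001), and the upper bound in the first row is an instance of it. Keil et al. (2020) differentiate such a corrected functional in reduced basis optimization, which is the closest precedent for our algorithm. The new estimate, Lemma 4.1, uses the fact that a compression chosen for one factor leaves a semidefinite remainder on every other factor. Its proof resembles purification bounds in quantum metrology (Escher et al., 2011). The lower bound combines the standard resisting-oracle argument (Nemirovsky and Yudin, 1983) with the encoding of a normalized trace by a maximally mixed register (Knill and Laflamme, 1998).

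Section 2 fixes the setting, and Section 3 introduces the correction. Upper and lower bounds are proved in Sections 4 and 5. Section 6 derives the sharp tolerances, and Section 7 concludes.

## 2. Controlled Lindblad dynamics and midpoint propagators

The spectral, trace, and Frobenius norms are denoted by $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_F$. A star denotes the adjoint of a linear map with respect to $\langle Z,W\rangle=\operatorname{Tr}(Z^\dagger W)$.

Let $H(t)=H_0+u(t)H_1$, where $u$ is a fixed bounded measurable control. The decay rates are constant and are absorbed into the jump operators $L_1,\dots,L_K$. Set
$$
A(t)=-\mathrm iH(t)-\tfrac12\sum_kL_k^\dagger L_k,\qquad
\mathcal A_t\sigma=A(t)\sigma+\sigma A(t)^\dagger,\qquad
\mathcal J\sigma=\sum_kL_k\sigma L_k^\dagger,
$$
and $\mathcal L_t=\mathcal A_t+\mathcal J$. For a density matrix $\rho_0$ and a Hermitian matrix $Q$, the state and the adjoint solve
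$$
\dot\rho=\mathcal L_t\rho,\quad \rho(0)=\rho_0,\qquad
-\dot q=\mathcal L_t^*q,\quad q(T)=Q.
$$
The terminal objective and its $L^2$ gradient, the switching function, are
$$
\Theta=\operatorname{Tr}(Q\rho(T)),\qquad
\zeta(t)=\operatorname{Tr}\big(-\mathrm i\,q(t)[H_1,\rho(t)]\big)
=-2\operatorname{Im}\operatorname{Tr}\big(H_1q(t)\rho(t)\big). \tag{2.1}
$$
Replacing $q\rho$ by a matrix $S$ thus changes $\zeta$ by at most $2\|H_1\|\,\|q\rho-S\|_1$.

Let $\tau=T/N$ and $t_n=n\tau$. Define the contractions $E_n=e^{\tau A(t_{n-1/2})/2}$ and $D_n=e^{\tau A(t_n)/2}$. The full-rank forward step of Chen and Borzì (2026) is
$$
\Phi_n\sigma=E_n^2\sigma(E_n^2)^\dagger
+\tau E_n\,\mathcal J\Big(D_{n-1}\big(\sigma+\tfrac\tau2\mathcal J\sigma\big)D_{n-1}^\dagger\Big)E_n^\dagger. \tag{2.2}
$$
Their backward step $\Psi_n$, from $t_n$ to $t_{n-1}$, results from the substitution
$$
(E_n,D_{n-1},L_k)\longmapsto(E_n^\dagger,D_n^\dagger,L_k^\dagger). \tag{2.3}
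$$
Both maps are completely positive. For $n\le j$, write $\Phi_{j,n}=\Phi_j\cdots\Phi_{n+1}$ and $\Psi_{n,j}=\Psi_{n+1}\cdots\Psi_j$. Let $\mathcal U_{j,n}$ be the exact propagator from $t_n$ to $t_j$. The time discretization enters the analysis only through
$$
\nu=\max_{n\le j}\max\big\{\|\Phi_{j,n}-\mathcal U_{j,n}\|_{1\to1},\ \|\Psi_{n,j}^*-\mathcal U_{j,n}\|_{1\to1}\big\},\qquad M=1+\nu.
$$
Induced norms are taken over all complex matrices, and $\infty\to\infty$ refers to the spectral norm.

By the Russo–Dye theorem, every positive map $\mathcal P$ satisfies $\|\mathcal P\|_{\infty\to\infty}=\|\mathcal P(I)\|$ (Bhatia, 2007, Chapter 2). Hence $\|\mathcal U_{j,n}\|_{1\to1}=1$ and
$$
\|\mathcal J\|_{1\to1}=\|\mathcal J^*\|_{\infty\to\infty}=\Gamma:=\Big\|\sum_kL_k^\dagger L_k\Big\|.
$$
It follows that
$$
\|\Phi_{j,n}\|_{1\to1}\le M,\qquad
\|\Psi_{n,j}\|_{\infty\to\infty}\le M,\qquad
\|\Psi_{n,j}^*-\Phi_{j,n}\|_{1\to1}\le2\nu. \tag{2.4}
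$$

We need the known second-order convergence in a dimension-independent form.

**Lemma 2.1.** *Let $u\in C^2[0,T]$, and let $\Lambda\ge1$ be the least number such that $\|H\|+\Gamma\le\Lambda$, $\|\dot H\|\le\Lambda^2$, and $\|\ddot H\|\le\Lambda^3$ on $[0,T]$. If $\Lambda\tau\le1$, then $\nu\le\exp(C_0T\Lambda^3\tau^2)-1$ with an absolute constant $C_0$.*

*Proof.* Let $\mathcal A$ and $\mathcal L$ denote the values at $t_{n-1/2}$. Then
$$
\begin{aligned}
\Phi_n&=e^{\tau\mathcal A}+\tau e^{\tau\mathcal A/2}\mathcal J e^{\tau\mathcal A_{t_{n-1}}/2}(1+\tfrac\tau2\mathcal J),\\
\Psi_n^*&=e^{\tau\mathcal A}+\tau(1+\tfrac\tau2\mathcal J)e^{\tau\mathcal A_{t_n}/2}\mathcal J e^{\tau\mathcal A/2}.
\end{aligned}
$$
In the $1\to1$ norm we have $\|\mathcal A_t\|\le2\Lambda$, $\|\mathcal J\|\le\Lambda$, and $\|\mathcal A_t-\mathcal A\|\le\Lambda^2\tau$ within the step. By Taylor expansion, both maps equal $1+\tau\mathcal L+\frac12\tau^2\mathcal L^2+O(\Lambda^3\tau^3)$. The Dyson series of $\mathcal U_{n,n-1}$ has the same expansion, by the midpoint rule for its first integral. Each step therefore differs from an exact step, which has norm one, by at most $C_0\Lambda^3\tau^3$. Expanding the products gives $\nu\le(1+C_0\Lambda^3\tau^3)^N-1$. ∎

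## 3. Low-rank sweeps and their correction

### 3.1. Frozen compressions

Put $\mathsf L(Z)=\sqrt\tau\,[L_1Z,\dots,L_KZ]$. The forward LREM sweep computes $\varrho_n=X_nX_n^\dagger$ from $X_n=\mathcal K_nX_{n-1}$, where
$$
Z'=D_{n-1}\big[Z,\ 2^{-1/2}\mathsf L(Z)V_1\big]V_2,\qquad
\mathcal K_nZ=\big[E_n^2Z,\ E_n\mathsf L(Z')V_3\big]V_4. \tag{3.1}
$$
Let $W_1=\mathsf L(Z)$ and $W_3=\mathsf L(Z')$, and let $W_2,W_4$ be the full expressions preceding $V_2,V_4$. The columns of $V_i$ are the leading right singular vectors of $W_i$ for $Z=X_{n-1}$. As few as possible are kept, possibly none, such that the omitted squared singular values sum to at most $\varepsilon_\rho$.

Once computed, the $V_i$ are held fixed, so that $\mathcal K_n$ is a linear map on all matrices of the size of $X_{n-1}$. We assume $\varrho_0\preceq\rho_0$. The scalar normalization that Chen and Borzì apply after each step is omitted.

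For Hermitian $Q$, their backward sweep stores $p_n=Y_n\Sigma_nY_n^\dagger$ with $\Sigma_n$ Hermitian. At the same four stages, it removes the eigenvalues of smallest modulus, up to a total modulus $\varepsilon_q$. If $0\preceq p_N\preceq Q$, the same matrices can be written as
$$
p_n=Y_nY_n^\dagger,\qquad Y_{n-1}=\mathcal M_nY_n,
$$
where $\mathcal M_n$ is obtained from (3.1) by (2.3) and has its own matrices $V_i$. Such a backward sweep is called *semidefinite*, and it is always stored in this form.

The residuals are
$$
\vartheta_0=\rho_0-\varrho_0,\quad \vartheta_n=\Phi_n\varrho_{n-1}-\varrho_n,\qquad
\theta_N=Q-p_N,\quad \theta_{n-1}=\Psi_np_n-p_{n-1},
$$
and the *discarded weights* are
$$
a=\sum_{n=0}^N\|\vartheta_n\|_1,\qquad b=\sum_{n=0}^N\|\theta_n\|.
$$
Note that $b$ uses the spectral norm, which can be much smaller than the trace norm.

**Lemma 3.1.** *For every $Z$ of the appropriate size,*
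$$
(\mathcal K_nZ)(\mathcal K_nZ)^\dagger\preceq\Phi_n(ZZ^\dagger),\qquad
(\mathcal M_nZ)(\mathcal M_nZ)^\dagger\preceq\Psi_n(ZZ^\dagger), \tag{3.2}
$$
*where the second inequality refers to a semidefinite sweep. If $\Gamma\tau\le1$, then for either kind of backward sweep*
$$
a\le\|\vartheta_0\|_1+4N\varepsilon_\rho,\qquad b\le\|\theta_N\|+4N\varepsilon_q.
$$

*Proof.* Let $R_i=W_i(I-V_iV_i^\dagger)W_i^\dagger\succeq0$. Comparing (3.1) with (2.2) gives
$$
\Phi_n(ZZ^\dagger)-(\mathcal K_nZ)(\mathcal K_nZ)^\dagger
=R_4+E_n\Big(R_3+\tau\mathcal J\big(R_2+\tfrac12D_{n-1}R_1D_{n-1}^\dagger\big)\Big)E_n^\dagger\succeq0. \tag{3.3}
$$
For $Z=X_{n-1}$ we have $\|R_i\|_1\le\varepsilon_\rho$, and hence $\|\vartheta_n\|_1\le(2+\frac32\Gamma\tau)\varepsilon_\rho$.

The substitution (2.3) yields the second inequality in (3.2). For either backward sweep, it also expresses $\theta_{n-1}$ through the four removed Hermitian parts $R_i$, each of norm at most $\varepsilon_q$. The bound on $b$ follows from $\|\mathcal J^*\|_{\infty\to\infty}=\Gamma$. ∎

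### 3.2. The corrected scheme

The part discarded from the adjoint is transported with the compressions of the state. In the semidefinite case, the part discarded from the state is also transported with the compressions of the adjoint.

**Algorithm 1 (corrected LREM evaluation).**

1. Run both sweeps, and store the factors and the matrices $V_i$.
2. Set $G_N=\theta_NX_N$ and $G_{n-1}=\mathcal K_n^*G_n+\theta_{n-1}X_{n-1}$ for $n=N,\dots,1$.
3. For a semidefinite sweep, set $F_0=\vartheta_0Y_0$ and $F_n=\mathcal M_n^*F_{n-1}+\vartheta_nY_n$ for $n=1,\dots,N$. Otherwise set $F_n=0$.
4. Form $S_n=p_n\varrho_n+G_nX_n^\dagger+Y_nF_n^\dagger$ in factored form, and return
$$
\widehat\Theta=\operatorname{Tr}(Q\varrho_N)+\sum_{n=0}^N\operatorname{Tr}(p_n\vartheta_n),\qquad
\widehat\zeta_n=-2\operatorname{Im}\operatorname{Tr}(H_1S_n).
$$

**Remark 3.2.** Let $r$ bound the ranks of the starting factors and of all compressed factors. The matrices $G_n$ and $F_n$ have the sizes of $X_n$ and $Y_n$. The map $\mathcal K_n^*$ is applied by reversing the operations in (3.1), and likewise for $\mathcal M_n^*$.

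The residuals are never formed. With $X=X_{n-1}$ and $B=D_{n-1}[X,2^{-1/2}\mathsf L(X)]$, we have
$$
\vartheta_nY=E_n^2X(E_n^2X)^\dagger Y+\tau E_n\sum_kL_kBB^\dagger L_k^\dagger E_n^\dagger Y-X_nX_n^\dagger Y,
$$
and similarly for $\theta_n$. A step therefore requires $O(Kr)$ products of a jump operator or an exponential with a vector, and $O(mK^2r^2)$ further operations. These are the orders of cost of an LREM step.

## 4. Error analysis of the corrected scheme

Let $\rho_n=\Phi_{n,0}\rho_0$ and $q_n=\Psi_{n,N}Q$ be the full-rank numerical solutions. Telescoping and (2.4) give
$$
\begin{aligned}
e_n&:=\rho_n-\varrho_n=\sum_{i\le n}\Phi_{n,i}\vartheta_i,&\qquad \|e_n\|_1&\le Ma,\\
f_n&:=q_n-p_n=\sum_{j\ge n}\Psi_{n,j}\theta_j,&\qquad \|f_n\|&\le Mb.
\end{aligned} \tag{4.1}
$$
Since $e_n\succeq0$, we have $\|X_n\|_F^2\le M$. For a semidefinite sweep, $f_n\succeq0$ and $\|Y_n\|^2\le M\|Q\|$.

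Write $\mathcal K_{j,n}=\mathcal K_j\cdots\mathcal K_{n+1}$ and $\mathcal M_{i,n}=\mathcal M_{i+1}\cdots\mathcal M_n$. The compressions may remove most of an arbitrary factor $Z$. The next lemma shows that they nevertheless propagate the mixed term $ZX_n^\dagger$ accurately, over any number of steps.

**Lemma 4.1.** *For $n\le j$, every Hermitian $\theta$, and every $Z$ of the size of $X_n$,*
$$
\Big|\operatorname{Tr}\Big(\theta\big[\Phi_{j,n}(ZX_n^\dagger)-(\mathcal K_{j,n}Z)X_j^\dagger\big]\Big)\Big|
\le M\sqrt a\,\|\theta\|\,\|Z\|_F. \tag{4.2}
$$
*For a semidefinite sweep, $i\le n$, every $\vartheta\succeq0$, and every $Z$ of the size of $Y_n$,*
$$
\Big|\operatorname{Tr}\Big(\vartheta\big[\Psi_{i,n}(ZY_n^\dagger)-(\mathcal M_{i,n}Z)Y_i^\dagger\big]\Big)\Big|
\le M\sqrt b\,\|\vartheta\|_1\|Z\|. \tag{4.3}
$$

*Proof.* Consider the matrix-valued sesquilinear form
$$
\Delta(Z,W)=\Phi_{j,n}(ZW^\dagger)-(\mathcal K_{j,n}Z)(\mathcal K_{j,n}W)^\dagger.
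$$
Every forward step preserves the semidefinite order. Induction with (3.2) therefore gives
$$
0\preceq\Delta(Z,Z)\preceq\Phi_{j,n}(ZZ^\dagger),
$$
so that $\operatorname{Tr}\Delta(Z,Z)\le M\|Z\|_F^2$. Moreover,
$$
\Delta(X_n,X_n)=\sum_{n<l\le j}\Phi_{j,l}\vartheta_l
$$
has trace at most $Ma$.

Split $\theta=\theta_+-\theta_-$ into its positive and negative parts. The scalar forms $\operatorname{Tr}(\theta_\pm\Delta(\cdot,\cdot))$ are positive semidefinite. Applying the Cauchy–Schwarz inequality to each form, and then to the sum of the two bounds, we obtain
$$
|\operatorname{Tr}(\theta\Delta(Z,X_n))|^2
\le\operatorname{Tr}\big(|\theta|\Delta(Z,Z)\big)\operatorname{Tr}\big(|\theta|\Delta(X_n,X_n)\big)
\le M^2a\,\|\theta\|^2\|Z\|_F^2.
$$
This is (4.2).

For (4.3), define $\Delta'$ in the same way from $\Psi_{i,n}$ and $\mathcal M_{i,n}$. Then
$$
0\preceq\Delta'(Z,Z)\preceq M\|Z\|^2I,\qquad
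\Delta'(Y_n,Y_n)=\sum_{i\le l<n}\Psi_{i,l}\theta_l\preceq MbI.
$$
The Cauchy–Schwarz inequality for $\operatorname{Tr}(\vartheta\Delta'(\cdot,\cdot))$ completes the proof. ∎

**Lemma 4.2.** *For either kind of backward sweep,*
$$
\|f_nX_n-G_n\|_F\le Mb\sqrt a+2\nu b\,\|X_n\|_F.
$$
*For a semidefinite sweep, also*
$$
\|e_nY_n-F_n\|_1\le Ma\sqrt b+2\nu a\,\|Y_n\|.
$$

*Proof.* The recursion gives $G_n=\sum_{j\ge n}\mathcal K_{j,n}^*(\theta_jX_j)$. Together with (4.1), this implies
$$
\langle f_nX_n-G_n,Z\rangle
=\sum_{j\ge n}\operatorname{Tr}\Big(\theta_j\big[\Psi_{n,j}^*(ZX_n^\dagger)-(\mathcal K_{j,n}Z)X_j^\dagger\big]\Big).
$$
By (2.4), replacing $\Psi_{n,j}^*$ with $\Phi_{j,n}$ changes the sum by at most $2\nu b\|Z\|_F\|X_n\|_F$. Now apply (4.2) to each term and take the supremum over $\|Z\|_F\le1$.

Similarly, $F_n=\sum_{i\le n}\mathcal M_{i,n}^*(\vartheta_iY_i)$, and
$$
\langle e_nY_n-F_n,Z\rangle
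=\sum_{i\le n}\operatorname{Tr}\Big(\vartheta_i\big[\Phi_{n,i}^*(ZY_n^\dagger)-(\mathcal M_{i,n}Z)Y_i^\dagger\big]\Big).
$$
Replacing $\Phi_{n,i}^*$ with $\Psi_{i,n}$ costs at most $2\nu a\|Z\|\|Y_n\|$. Apply (4.3) and take the supremum over $\|Z\|\le1$. ∎

**Theorem 4.3 (Upper bounds).** *Let $\|Q\|\le1$ and $a,b,\nu\le1$. For $0\le n\le N$, Algorithm 1 satisfies*
$$
|\Theta-\widehat\Theta|\le ab+4\nu, \tag{4.4}
$$
$$
\|q(t_n)\rho(t_n)-S_n\|_1\le
\begin{cases}
b\sqrt a+a\sqrt b+ab+18\nu&\text{for a semidefinite sweep},\\
b\sqrt a+a+12\nu&\text{otherwise}.
\end{cases} \tag{4.5}
$$
*The error $|\zeta(t_n)-\widehat\zeta_n|$ is at most $2\|H_1\|$ times the bound in (4.5).*

*Proof.* By (4.1),
$$
\operatorname{Tr}(Q\rho_N)-\widehat\Theta=\sum_i\operatorname{Tr}\big((\Phi_{N,i}^*Q-p_i)\vartheta_i\big).
$$
Here $\|\Phi_{N,i}^*Q-p_i\|\le2\nu+Mb$. Since $|\Theta-\operatorname{Tr}(Q\rho_N)|\le\nu$, estimate (4.4) follows.

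For (4.5), we use $M\le2$, $M^{3/2}\le1+2\nu$, and $M^2\le1+3\nu$. First,
$$
\|q(t_n)\rho(t_n)-q_n\rho_n\|_1\le\nu+M\nu\le3\nu.
$$
For a semidefinite sweep, expanding $q_n\rho_n=(p_n+f_n)(\varrho_n+e_n)$ gives
$$
q_n\rho_n-S_n=(f_nX_n-G_n)X_n^\dagger+Y_n(e_nY_n-F_n)^\dagger+f_ne_n. \tag{4.6}
$$
By Lemma 4.2, the first term has trace norm at most
$$
M^{3/2}b\sqrt a+2M\nu b\le b\sqrt a+6\nu.
$$
In the same way, the second is bounded by $a\sqrt b+6\nu$. The third is bounded by $M^2ab\le ab+3\nu$.

In the other case, $q_n\rho_n-S_n=(f_nX_n-G_n)X_n^\dagger+q_ne_n$, and $\|q_ne_n\|_1\le M^2a\le a+3\nu$. The last assertion follows from (2.1). ∎

**Remark 4.4.** The proofs use only $\|V_i\|\le1$, so fixed-rank truncation is covered as well. The second bound in (4.5) holds for any Hermitian sequence $p_n$, with $F_n=0$. The choice $p_n=0$ gives $b=\|Q\|$ and $G_n=\mathcal K_{N,n}^*(QX_N)$. Thus an adjoint of the same size as the state factor achieves the error $\sqrt a+a+12\nu$, even if $Q$ has full rank.

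The tracking objective $\frac12\|\rho(T)-\rho_T\|_F^2$, with a density matrix $\rho_T$, has the generally indefinite terminal adjoint $\rho(T)-\rho_T$. By linearity, its two semidefinite parts can be propagated separately. Theorem 4.3 covers $Q=\rho_T$. The other part is known only approximately and needs one modification.

**Corollary 4.5 (Quadratic tracking).** *Let $q(T)=\rho(T)$. Start a semidefinite sweep from $Y_N=X_N$, carry out step 3 of Algorithm 1 first, and start step 2 from $G_N=F_N$. Suppose that $a\le\epsilon$, $\sum_{n<N}\|\theta_n\|\le\epsilon$, and $\epsilon,\nu\le1$. Then, with an absolute constant $C$,*
$$
\|q(t_n)\rho(t_n)-S_n\|_1\le C(\epsilon^{3/2}+\nu).
$$

*Proof.* Regard the sweep as one with terminal matrix $Q=\rho_N$. Then $\|Q\|\le M$, $\theta_N=e_N\succeq0$, $b\le3\epsilon$, and $\|q(t_n)-q_n\|\le3\nu$. Lemma 4.2 and (4.6) prove the assertion for the starting value $G_N=e_NX_N$.

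Since $Y_N=X_N$, Lemma 4.2 also gives $\|F_N-e_NX_N\|_F\le C(\epsilon^{3/2}+\nu)$. Starting from $F_N$ changes $G_n$ by $\mathcal K_{N,n}^*(F_N-e_NX_N)$. By (3.2) and (2.4), this map has norm at most $\sqrt M$ with respect to the Frobenius norm. Hence $S_n$ changes in trace norm by at most $M\|F_N-e_NX_N\|_F$. ∎

## 5. Lower bounds

We consider algorithms that know $m$, $K$, $T$, $u$, $\rho_0$, $Q$, $H_0$, and $H_1$, and that access the jump operators only through *products*. A product applies $L_k$, $A$, $e^{sA}$, or the adjoint of one of these matrices to a vector. The vector, the number $s$, and the control value in $A$ may be chosen adaptively. All other computation is free. In particular, the algorithm need not use time stepping or low-rank factors. Algorithm 1 belongs to this class.

### 5.1. A family of problems with low-rank sweeps

In the following system, a small part of the state leaks into a register and becomes maximally mixed there. It then meets an unknown projector. The part that passes is collected in a single vector, which has a small overlap with the target.

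Let $h\ge2$, $d=2^h$, and $\gamma=80h$. Define
$$
\mathcal H_j=(\mathbb C^2)^{\otimes\min(j,2h-j)}\quad(0\le j\le2h),\qquad \mathcal H_{2h+1}=\mathbb C.
$$
The Hilbert space is the orthogonal sum
$$
\mathbb Cx_0\oplus\mathcal H_0\oplus\dots\oplus\mathcal H_{2h+1}\oplus\mathbb Cy_0,
$$
where $x_0,y_0$ are unit vectors. Its dimension is $m=3d+1$. Let the unit vectors $x_1$, $z$, and $y_1$ span $\mathcal H_0$, $\mathcal H_{2h}$, and $\mathcal H_{2h+1}$, respectively. Set $\gamma_0=\gamma_{2h}=1$, and $\gamma_j=\gamma$ for $0<j<2h$.

Let $\Pi$ be an orthogonal projector on $\mathcal H_h$, and let $|1\rangle,|2\rangle$ be the standard basis of $\mathbb C^2$. The jump operators $L_1,L_2$ annihilate $x_0,y_0,y_1$, and they map $\mathcal H_j$ to $\mathcal H_{j+1}$ by
$$
L_kv=
\begin{cases}
\sqrt{\gamma_j/2}\;v\otimes|k\rangle,&0\le j<h,\\
\sqrt\gamma\,(I\otimes\langle k|)\Pi v,&j=h,\\
\sqrt\gamma\,(I\otimes\langle k|)v,&h<j<2h,
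\end{cases}
\qquad L_kz=\frac{y_1}{\sqrt2}.
$$
The matrix $\sum_kL_k^\dagger L_k$ is block diagonal. It equals $\gamma\Pi$ on $\mathcal H_h$, and $\gamma_jI$ on every other $\mathcal H_j$ with $j\le2h$. Hence $\Gamma=\gamma=O(\log m)$.

Take $T=1$, $u=0$, $H_0=0$, and $H_1=\mathrm i\Omega$, where
$$
\Omega=x_1x_0^\dagger-x_0x_1^\dagger+y_0y_1^\dagger-y_1y_0^\dagger.
$$
For $\xi,\eta\in(0,\frac12]$, put
$$
x(t)=\sqrt{1-\xi}\,x_0+\sqrt\xi\,e^{-t/2}x_1,\qquad
y=\sqrt{1-\eta}\,y_0+\sqrt\eta\,y_1.
$$
The initial state is $\rho_0=x(0)x(0)^\dagger$. We use one semidefinite and one indefinite observable,
$$
Q_{\rm s}=yy^\dagger,\qquad Q_{\rm i}=y_0y_1^\dagger+y_1y_0^\dagger.
$$
The matrices $H_1$, $Q_{\rm s}$, and $Q_{\rm i}$ have norm one.

**Lemma 5.1.** *Let $\gamma\tau\le1$, $\varepsilon_\rho=\tau\xi$, and $\varepsilon_q=\tau\eta$, and start the sweeps from exact factorizations. For every $\Pi$, the forward sweep has rank one and $a\le2\xi$. The backward sweep has rank one and $b\le2\eta$ for $Q_{\rm s}$. It has rank two and $b=0$ for $Q_{\rm i}$.*

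*Proof.* We have $e^{sA}x(t)=x(t+s)$, $\|\mathsf L(x(t))\|_F^2\le\tau\xi$, and $\|x(t)\|^2\ge\frac12>\varepsilon_\rho$. By induction, the first and third compressions in (3.1) remove everything, while the second and fourth remove nothing. Thus $X_n=x(t_n)$ up to a phase. Equation (3.3) gives $\|\vartheta_n\|_1\le\tau\xi(1+\gamma\tau/2)$, and so $a\le2\xi$.

The same argument applies to $Q_{\rm s}$, since $A^\dagger y=0$ and $\sum_k\|L_k^\dagger y\|^2=\eta$. Finally, $A^\dagger Q_{\rm i}=0$ and $\mathcal J^*Q_{\rm i}=0$. The nonzero eigenvalues of $Q_{\rm i}$ are $\pm1$ and are never removed, so $p_n=Q_{\rm i}$ for all $n$. ∎

Let $P$ be the distribution function of a sum of independent exponential random variables with rates $\gamma_0,\dots,\gamma_{2h}$. The variables of rate $\gamma$ have total mean below $1/40$. By Markov's inequality, their sum is at most $1/20$ with probability at least $1/2$. Consequently,
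$$
P(t)\ge\tfrac12(1-e^{-1/10})^2>0.0045\qquad\text{for }t\ge\tfrac14. \tag{5.1}
$$

**Lemma 5.2.** *Let $w=\operatorname{Tr}(\Pi)/d$. For $Q_{\rm s}$, the objective is $\Theta=w\xi\eta P(1)$, and*
$$
\zeta(t)=2w\Big(\eta\sqrt{\xi(1-\xi)}\,e^{-t/2}P(1-t)+\xi\sqrt{\eta(1-\eta)}\,P(t)\Big). \tag{5.2}
$$
*For $Q_{\rm i}$, the switching function is $\zeta(t)=2w\xi P(t)$.*

*Proof.* The matrix $e^{t\mathcal L}(x_1x_1^\dagger)$ is block diagonal with respect to the spaces $\mathcal H_j$. For $j<h$, its block in $\mathcal H_j$ is a multiple of the identity, and its trace passes to $\mathcal H_{j+1}$ at rate $\gamma_j$. The inflow into $\mathcal H_h$ is therefore a multiple of $I=\Pi+(I-\Pi)$. The fraction $w$ of this inflow moves on at rate $\gamma$, and the rest stays. For $h<j\le2h$, the trace again passes on at rate $\gamma_j$. Hence the diagonal entry at $y_1$ is $wP(t)$.

Likewise, $e^{s\mathcal L^*}(y_1y_1^\dagger)$ is block diagonal and vanishes on $x_0$ and $y_0$. Its entry at $y_1$ is one. By duality, its entry at $x_1$ is $wP(s)$.

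Furthermore, $\mathcal L(x_0x_0^\dagger)=0$ and $\mathcal L(x_1x_0^\dagger)=-\frac12x_1x_0^\dagger$, while $\mathcal L^*$ annihilates $y_0y_0^\dagger$ and $y_1y_0^\dagger$. Thus $\rho(t)$ and $q(t)$ leave the two planes supporting $\Omega$ invariant. For $Q_{\rm s}$, their restrictions are
$$
\begin{array}{lll}
\text{on }\operatorname{span}(x_0,x_1):&\rho(t)=x(t)x(t)^\dagger,&q(t)=\eta wP(1-t)\,x_1x_1^\dagger,\\[2pt]
\text{on }\operatorname{span}(y_0,y_1):&\rho(t)=\xi wP(t)\,y_1y_1^\dagger,&q(t)=yy^\dagger.
\end{array}
$$
This gives $\Theta$. Substitution into $\zeta=2\operatorname{Re}\operatorname{Tr}(q\Omega\rho)$ gives (5.2).

For $Q_{\rm i}$ we have $q(t)=Q_{\rm i}$, and the formula follows from $y_1^\dagger Q_{\rm i}\Omega y_1=1$. ∎

**Theorem 5.3 (Lower bounds).** *Fix $h\ge2$, $\xi,\eta\in(0,\frac12]$, and $t\in[\frac14,\frac34]$. Consider a deterministic algorithm that uses at most $(m-1)/6$ products on each problem of the family above. Its worst-case error over $\Pi$ is at least*

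1. *$10^{-3}\,\xi\eta$ for $\Theta$, with $Q=Q_{\rm s}$;*
2. *$10^{-3}(\eta\sqrt\xi+\xi\sqrt\eta)$ for $\zeta(t)$, with $Q=Q_{\rm s}$;*
3. *$10^{-3}\,\xi$ for $\zeta(t)$, with $Q=Q_{\rm i}$.*

*Proof.* Write $v_j$ for the component of a vector $v$ in $\mathcal H_j$. For every control value, $\mathcal H_h$ reduces $A$. The restriction of $A$ to this space is $-\gamma\Pi/2$, and the rest of $A$ does not depend on $\Pi$. The result of a product with $v$ therefore depends on $\Pi$ only through $\Pi v'$ for one vector $v'\in\mathcal H_h$. This vector is $v_{h+1}\otimes|k\rangle$ for a product with $L_k^\dagger$, and $v_h$ for all other products.

Run the algorithm with $\Pi=0$. It generates at most $(m-1)/6=d/2$ vectors $v'$. Let $\Pi'$ project onto their orthogonal complement in $\mathcal H_h$. By induction over the products, the algorithm receives the same answers for $\Pi'$ as for $0$, and it returns the same output.

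For $\Pi=0$, all three exact quantities vanish. For $\Pi'$ we have $w\ge\frac12$, so Lemma 5.2 and (5.1) bound them from below by
$$
0.002\,\xi\eta,\qquad 0.002\,(\eta\sqrt\xi+\xi\sqrt\eta),\qquad 0.004\,\xi. \tag{5.3}
$$
The second bound uses $0.0045\,e^{-3/8}/\sqrt2>0.002$. In each case, the common output is wrong by at least half of this amount on one of the two problems. ∎

By Lemma 5.1, parts 1 and 2 match the truncation terms in (4.4) and in the semidefinite case of (4.5), because $ab\le a\sqrt b$. Parts 2 and 3 together match the bound for general Hermitian observables. In part 3, the error is linear in the forward weight although the adjoint has rank two and is known exactly.

The obstruction is not a lack of good low-rank approximations. The matrix $q_n\varrho_n+p_ne_n$ has rank at most $2r$ and lies within $M^2ab$ of $q_n\rho_n$. Theorem 5.3 shows that such accuracy cannot in general be reached with few deterministic products.

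The same barrier applies to the optimal control itself.

**Corollary 5.4.** *For the systems above, consider minimizing $-\operatorname{Tr}(Q_{\rm s}\rho^u(1))+\int_0^1u^2\,dt$ subject to $|u|\le1$. For every deterministic algorithm with at most $(m-1)/6$ products, there is a $\Pi$ for which its output has $L^2$ distance at least $10^{-4}(\eta\sqrt\xi+\xi\sqrt\eta)$ from every optimal control.*

*Proof.* Construct $\Pi'$ as before. For $\Pi=0$, the state remains supported on $\mathbb Cx_0\oplus\mathcal H_0\oplus\dots\oplus\mathcal H_h$ under every control. The terminal term then vanishes, and the only optimal control is zero.

For $\Pi'$, Duhamel's formula gives
$$
\|\rho^u(t)-\rho^0(t)\|_1\le2\int_0^t|u|,\qquad
\|q^u(t)-q^0(t)\|\le2\int_t^1|u|,
$$
where superscripts indicate the control. Hence $|\zeta^u(t)-\zeta^0(t)|\le4\|u\|_{L^2}$. Since $|\zeta^u|\le2$, the first-order condition for an optimal control is $u=\zeta^u/2$. It follows that $\|\zeta^0\|_{L^2}\le6\|u\|_{L^2}$. Using (5.3) on $[\frac14,\frac34]$, we obtain
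$$
\|u\|_{L^2}\ge\frac{0.002}{6\sqrt2}(\eta\sqrt\xi+\xi\sqrt\eta)>2\cdot10^{-4}(\eta\sqrt\xi+\xi\sqrt\eta).
$$
The output is the same for both problems, so the triangle inequality proves the claim. ∎

## 6. Optimal choice of the tolerances

Consider all problems and grids with $T=1$, $u\in C^2[0,1]$, $\|H_1\|\le1$, $\|Q\|\le1$, and $\Lambda\tau\le1$, where $\Lambda$ is defined in Lemma 2.1. Fix $\alpha,\beta>0$ and set
$$
\varepsilon_\rho=\tau^{1+\alpha},\qquad \varepsilon_q=\tau^{1+\beta}.
$$
Let $r$ be the largest rank in the LREM sweeps with these tolerances, started from exact factorizations.

An order $s\in(0,2]$ is called *attainable* if there are a deterministic algorithm and constants $C,c$ such that, on every such problem, the algorithm uses at most $C(NK\Lambda r)^c$ products and has error at most $C\Lambda^c\tau^s$. For the switching function, the error is the maximum over the grid.

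**Theorem 6.1 (Sharp tolerances).** *An order $s\in(0,2]$ is attainable if and only if*
$$
\begin{array}{ll}
s\le\alpha+\beta&\text{for the objective},\\[2pt]
s\le\min\{\alpha+\beta/2,\ \alpha/2+\beta\}&\text{for the switching function over all }Q\succeq0,\\[2pt]
s\le\min\{\alpha,\ \alpha/2+\beta\}&\text{for the switching function over all Hermitian }Q.
\end{array}
$$

*Proof.* For sufficiency, use Algorithm 1 and clip its outputs to $[-2,2]$, an interval that contains the exact values. By Remark 3.2, it uses $O(NKr)$ products.

Suppose first that $4\tau^\alpha$, $4\tau^\beta$, and $2C_0\Lambda^3\tau^2$ are all at most one. By Lemmas 3.1 and 2.1, they bound $a$, $b$, and $\nu$, respectively. Theorem 4.3 then gives the stated orders. In the remaining case, $\Lambda^3\tau^s$ is bounded below by a positive constant depending only on $\alpha$ and $\beta$, and the clipping suffices.

For necessity, take $N$ even and large, and use the family of Section 5 with
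$$
\xi=\tau^\alpha,\qquad \eta=\tau^\beta,\qquad h=\lceil(\log N)^2\rceil.
$$
Then $K=2$, $\Lambda=80h$, and $\Lambda\tau\le1$. Lemma 5.1 gives $r\le2$. The permitted number of products is polynomial in $N$, so it is eventually smaller than $(m-1)/6=2^{h-1}$. Theorem 5.3, applied at the grid point $t=\frac12$, gives errors of at least $10^{-3}$ times
$$
\tau^{\alpha+\beta},\qquad \tau^{\alpha/2+\beta}+\tau^{\alpha+\beta/2},\qquad \tau^\alpha
$$
in its three cases. The class of Hermitian observables contains both of the last two cases. Since $\Lambda^c$ grows only polylogarithmically in $N$, no larger order is attainable. ∎

With equal tolerances and $Q\succeq0$, a second-order switching function is attainable exactly when $\alpha=\beta\ge4/3$. This corresponds to the tolerance $\tau^{7/3}$. For general Hermitian $Q$, the forward exponent in the condition $O(\tau^3)$ of Chen and Borzì cannot be lowered, but with that forward tolerance the backward one can be relaxed to $\tau^2$.

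The following example shows that the correction is needed for the gain.

**Example 6.2.** Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices, and let $0<\epsilon\le\frac12$. Take $T=1$, $H_0=0$, $u=0$, and
$$
H_1=\sigma_z,\qquad L_1=\sqrt\epsilon\,\sigma_z,\qquad
\rho_0=\tfrac12(I+\sigma_x),\qquad Q=\tfrac12(I+\sigma_y).
$$
Then $\zeta(t)=e^{-2\epsilon}$. With both tolerances equal to $\tau\epsilon$, all jump columns are removed. Thus $\varrho_n=e^{-\epsilon t_n}\rho_0$ and $p_n=e^{-\epsilon(1-t_n)}Q$.

The uncorrected switching function is $e^{-\epsilon}$, or $e^{-\epsilon(1-t_n)}$ if the state is normalized. In both cases its error is at least $e^{-\epsilon}-e^{-2\epsilon}\ge\epsilon/3$. Taking $\epsilon=\tau^\alpha$ shows that the uncorrected scheme with a common tolerance needs $\alpha\ge2$ to be uniformly of second order.

## 7. Conclusions

The worst-case accuracy that can be extracted from low-rank forward and adjoint Lindblad sweeps was determined for deterministic algorithms based on matrix–vector products. For semidefinite observables, reusing the discarded parts reduces a truncation error $\epsilon$ in the two factors to $O(\epsilon^{3/2})$ in the switching function, at the same order of cost. The exponent $3/2$ is optimal. For general Hermitian observables, the optimal exponent is one.

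The lower bounds do not cover randomized algorithms or subclasses such as Hermitian jump operators. Theorem 4.3 also applies to discontinuous controls, but the estimate $\nu=O(\tau^2)$ was proved only for $C^2$ controls. The reduction in rank obtained from a larger tolerance depends on the eigenvalue decay of the particular problem and has not been tested numerically here.

## References

Appelö, D., Cheng, Y., 2024. Kraus is king: High-order completely positive and trace preserving (CPTP) low rank method for the Lindblad master equation. arXiv:2409.08898.

Becker, R., Rannacher, R., 2001. An optimal control approach to a posteriori error estimation in finite element methods. Acta Numer. 10, 1–102.

Bhatia, R., 2007. Positive Definite Matrices. Princeton University Press.

Breitenbach, T., Borzì, A., 2020. A sequential quadratic Hamiltonian scheme for solving non-smooth quantum control problems with sparsity. J. Comput. Appl. Math. 369, 112583.

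Carrel, B., Vanzan, T., 2026. Dynamical low-rank approximations for the optimal control of matrix ODEs. arXiv:2610.29554.

Chen, H., Borzì, A., 2026. Structure-preserving full- and low-rank exponential methods for the optimal control of Lindblad equations. arXiv:2610.09403.

Chen, H., Borzì, A., Janković, D., Hartmann, J.-G., Hervieux, P.-A., 2024. Full- and low-rank exponential Euler integrators for the Lindblad equation. arXiv:2408.13601.

Einkemmer, L., Mangott, J., 2026. A memory-efficient adjoint state optimization method based on time-reversible dynamical low-rank approximation. arXiv:2608.21545.

Escher, B.M., de Matos Filho, R.L., Davidovich, L., 2011. General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology. Nat. Phys. 7, 406–411.

Goutte, L., Savona, V., 2026. Analytic gradients for low-rank quantum optimal control. arXiv:2607.14217.

Hu, J., Appelö, D., Cheng, Y., 2026. Gregory nested Picard iteration schemes for open quantum systems governed by the Lindblad equation. arXiv:2606.29002.

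Keil, T., Mechelli, L., Ohlberger, M., Schindler, F., Volkwein, S., 2020. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained optimization. arXiv:2006.09297.

Knill, E., Laflamme, R., 1998. Power of one bit of quantum information. Phys. Rev. Lett. 81, 5672–5675.

Le Bris, C., Rouchon, P., 2013. Low-rank numerical approximations for high-dimensional Lindblad equations. Phys. Rev. A 87, 022125.

Nemirovsky, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Pierce, N.A., Giles, M.B., 2000. Adjoint recovery of superconvergent functionals from PDE approximations. SIAM Rev. 42, 247–264.
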